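\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\operatorname{pen}}

\title{Penalized Maximum Likelihood Estimator for Mixtures of Arbitrarily Many von Mises-Fisher Distributions:\\ An Exact Criterion for Universal Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a mixture of von Mises-Fisher distributions is unbounded, and a standard remedy subtracts a penalty $\rho_n(\kappa)$ for each component of concentration $\kappa$. Sufficient conditions for consistency are known when the number of components is fixed and the model is correct. We remove both assumptions and obtain a condition that is also necessary. Let the dimension be fixed, and let the penalty be nonnegative, nondecreasing for large $\kappa$, and $o(n)$ at each $\kappa$. Let $H_n<\infty$ be the supremum over $\kappa$ of the peak height of a component multiplied by $e^{-\rho_n(\kappa)}$. We prove that penalized maximum likelihood over all finite mixtures is strongly $L^1$-consistent for every density if and only if $H_n=o(n)$. More precisely, if the penalty diverges for components as narrow as the spacing of the sample, the estimator recovers the density above the level $H_n/n$ and loses it below that level. If the penalty does not diverge there, the estimator is inconsistent for every density. The same holds for normal mixtures with spherical covariances. On the sphere, we also show that a penalty slightly above the threshold for a bounded likelihood recovers the order of a finite mixture and estimates its parameters efficiently.
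\end{abstract}

\section{Introduction}
Mixtures of von Mises-Fisher (vMF) distributions are a basic tool for clustering and density estimation with directional data (Banerjee et al., 2005). Like normal mixtures (Kiefer and Wolfowitz, 1956), they have an unbounded likelihood, because a component can collapse onto one observation.

Penalizing the concentration parameters removes this singularity. Consistency of the resulting estimator was studied for normal mixtures by Ciuperca et al.\ (2003), Chen et al.\ (2008) and Tanaka (2009), on the circle by Chen et al.\ (2007), and on spheres of any dimension by Ng (2020). Chen (2017) gives a review. These results fix the number of components, assume that the true density is a mixture, and give only sufficient conditions on the penalty. In practice the number of components is unknown and the mixture is an approximation. Moreover, the experiments of Ng (2020) show that degeneracy becomes more frequent as components are added.

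We therefore maximize the penalized likelihood over \emph{all} finite mixtures, allow the true density $f_0$ to be \emph{arbitrary}, and ask which penalties work. We consider penalties that charge $\rho_n(\kappa)\ge0$ per component, where $\rho_n$ is nondecreasing for large $\kappa$ and is $o(n)$ at each $\kappa$. The answer is expressed through
\[
H_n=\sup_\kappa M(\kappa)e^{-\rho_n(\kappa)},
\]
where $M(\kappa)$ is the peak height of a component. The penalized likelihood is bounded exactly when $H_n<\infty$. The estimator is then consistent for every density exactly when $H_n=o(n)$. We also describe how it fails. Suppose that the penalty diverges for components as narrow as the sample spacing, and that $f_0(X)$ has a continuous distribution. Then the fitted density satisfies
\begin{equation}\label{eq:formula}
\|\hat g_n-f_0\|_1=2\,P_0\{f_0(X)\le H_n/n\}+o(1)\qquad\text{almost surely}.
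\end{equation}
If the penalty does not diverge at that scale, the estimator is inconsistent for every $f_0$.

The penalty $\zeta\kappa/n$ proposed by Ng (2020) sits exactly at the transition on the ordinary sphere. With the number of components left free, it is consistent for every density on the circle and for no density on $\mathbb S^2$. On higher-dimensional spheres its $L^1$ error tends to the maximal value $2$.

Our second result returns to finite vMF mixtures. Take $\rho_n=a\log M+b_n$, where $a>1$ and $\log\log n\ll b_n\ll n$. The estimator is then consistent for every density. When $f_0$ is a finite mixture, it also finds the true number of components and is asymptotically efficient. For $a<1$ the penalized likelihood is unbounded.

The model for our criterion is the theorem of Devroye (1983), which characterizes the bandwidths that make the kernel estimator consistent for every density. Likelihood methods with growing numbers of components have mainly been analysed through sieves, with bounds on the scales and regularity conditions on $f_0$ (Geman and Hwang, 1982; Ghosal and van der Vaart, 2001; Maugis-Rabusseau and Michel, 2013). For location mixtures, whose likelihood is bounded, Gassiat and van Handel (2013) proved order consistency without a bound on the order, and identified $\log\log n$ as the minimal penalty rate. Zhang and Volgushev (2026) and Han et al.\ (2026) study how the unpenalized estimator adapts to finite Gaussian location mixtures. To our knowledge, neither the criterion $H_n=o(n)$ nor formula \eqref{eq:formula} has appeared before. Our proofs of both apply unchanged to normal mixtures with spherical covariances, including all univariate normal mixtures, so we treat the two models together.

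Section \ref{sec:back} fixes notation and Section \ref{sec:deg} discusses degeneracy. Section \ref{sec:main} states the main results, and Section \ref{sec:ex} applies them to common penalties. A discussion follows, and the proofs are in the Appendix.

\section{Background}\label{sec:back}
The sample space $\X$ is either the sphere $\mathbb S^{d-1}$, with its uniform probability measure $\omega$ and $m=d-1\ge1$, or $\R^m$ with Lebesgue measure $\omega$. The dimension is fixed. Densities and integrals refer to $\omega$. A \emph{component} with parameter $\theta=(\mu,\kappa)$ is the density
\[
f_\theta(x)=M(\kappa)\exp(-\kappa\|x-\mu\|^2/2),\qquad \mu\in\X,
\]
where $\|\cdot\|$ is the Euclidean norm. On the sphere $\kappa\ge0$, this is the vMF density proportional to $e^{\kappa\mu^Tx}$, and $M\ge1$. On $\R^m$ we have $\kappa>0$, and it is the normal density with covariance $\kappa^{-1}I$. We write $f_*$ for a fixed component with $\kappa=1$.

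Let $B_r(x)$ be the closed ball in $\X$ for the Euclidean distance, so that $\omega(B_r(x))\asymp r^m$ for $r\le2$. The function $M$ is increasing, $M(\kappa)\asymp\kappa^{m/2}$ for $\kappa\ge1$, and $M(\kappa)\le CM(\kappa/2)$. The last bound gives
\begin{equation}\label{eq:tail}
\int_{\|x-\mu\|>t/\sqrt\kappa}f_\theta\le Ce^{-t^2/4}.
\end{equation}

A \emph{mixture} is a sum $g=\sum_{k=1}^p\pi_kf_{\theta_k}$ with positive weights adding up to one, where $p\ge1$ is arbitrary. We use $g$ both for the density and for its list of weights and parameters. If the weights need not add up to one, we call $g$ \emph{unnormalized}. For any nonnegative function we write $|g|=\int g$. Convolution followed by Riemann sums shows that unnormalized mixtures with positive concentrations are dense among the nonnegative functions in $L^1$.

The observations $X_1,X_2,\dots$ are independent with law $P_0$ and density $f_0$. Nothing further is assumed about $f_0$ unless stated. In particular, its entropy may be infinite. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $\vee$ and $\wedge$ for maximum and minimum.

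\section{Likelihood Degeneracy}\label{sec:deg}
For a deterministic function $\rho_n$ with values in $[0,\infty]$, put
\[
l_n(g)=\sum_{i=1}^n\log g(X_i),\qquad \pen(g)=\sum_{k=1}^p\rho_n(\kappa_k),\qquad pl_n(g)=l_n(g)-\pen(g).
\]
Let $S_n$ be the supremum of $pl_n$ over all mixtures, and define
\[
H_n=\sup_\kappa M(\kappa)e^{-\rho_n(\kappa)},\qquad \lambda_n=H_n/n .
\]

\begin{theorem}\label{thm:bounded}
Suppose that $\rho_n(1)<\infty$ and that $X_1,\dots,X_n$ are distinct. Then $S_n<\infty$ if and only if $H_n<\infty$.
\end{theorem}

A bounded criterion can still have a degenerate maximizer. An observation that is given its own component of weight $1/n$ contributes at least $\log(M(\kappa)/n)-\rho_n(\kappa)$ to $pl_n$. The supremum of this over $\kappa$ is $\log\lambda_n$, whereas the true density contributes $\log f_0(X_i)$. This suggests that degeneracy should occur where $f_0<\lambda_n$. The difficulty is to show that no other use of arbitrarily many components, at arbitrarily many scales, does better.

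\section{Penalized Maximum Likelihood Estimation}\label{sec:main}
\subsection{Preliminary}
Chen et al.\ (2008) and Ng (2020) bound the number of observations in every small ball. Such bounds lose logarithmic factors and need a bounded density. We instead control the balls centred at \emph{most} observations. Call $i\le n$ \emph{$D$-sparse} if
\[
\#\{j\le n:\ j\ne i,\ \|X_j-X_i\|\le r\}\le Dnr^m\qquad\text{for all }r>0 .
\]

\begin{lemma}\label{lem:sparse}
For every $f_0$ and $\epsilon>0$ there is $D$ such that, almost surely for all large $n$, at most $\epsilon n$ indices are not $D$-sparse.
\end{lemma}

Fix $D,\delta,\epsilon>0$ and a closed ball $K\subset\X$. On the sphere we always take $K=\X$. Let $G$ be the set of $D$-sparse indices with $X_i\in K$. The \emph{relative height} of a component is $v=M(\kappa)/n$. Call the component \emph{active} if
\[
v>\delta\qquad\text{and}\qquad \sum_{i\in G}\frac{f_\theta(X_i)}{f_*(X_i)}>\epsilon^2n .
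\]
Its \emph{anchor} is an index $i\in G$ that minimizes $\|X_i-\mu\|$. The next lemma shows that a tall active component affects essentially one observation.

\begin{lemma}\label{lem:active}
There are $c,C>0$ and $n_0$, not depending on the sample, such that for $n\ge n_0$ every active component with anchor $i$ satisfies
\[
\kappa\|X_i-\mu\|^2\le4\log(Cv),\qquad
\sum_{j\le n,\ j\ne i}\Big(\frac{f_\theta(X_j)}{nf_*(X_j)}\Big)^{1/2}\le Cv^{3/2}e^{-cv^{2/m}} .
\]
\end{lemma}

\subsection{Penalized Maximum Likelihood Estimator}
We consider the following conditions.
\begin{enumerate}
\item[C1] $\rho_n\ge0$, $H_n<\infty$, and $\rho_n$ is nondecreasing on $[\kappa_0,\infty)$ for some $\kappa_0$ not depending on $n$.
\item[C2] $\rho_n(\kappa)=o(n)$ for each fixed $\kappa>0$.
\item[C3] $\rho_n(tn^{2/m})\to\infty$ for each fixed $t>0$.
\end{enumerate}
Conditions C1 and C2 are standing assumptions, and we treat both the case where C3 holds and the case where it fails. Condition C3 concerns components whose width $\kappa^{-1/2}$ is comparable to the sample spacing $n^{-1/m}$. It follows from $H_n=o(n)$, because $\rho_n\ge\log(M/H_n)$.

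A \emph{penalized maximum likelihood estimator} (PMLE) is any sequence of random mixtures $\hat g_n$ with $pl_n(\hat g_n)\ge S_n-o(n)$ almost surely. Exact maximizers are included. We write $\hat g_n=\hat g_n^{\,b}+\hat g_n^{\,s}$. The \emph{broad part} $\hat g_n^{\,b}$ consists of the components with $M(\kappa)\le n$, and the \emph{spike part} $\hat g_n^{\,s}$ consists of the others. The following is our main result.

\begin{theorem}\label{thm:main}
Assume C1 and C2. Let $f_0$ be any density and $\hat g_n$ any PMLE.
\begin{enumerate}
\item[(a)] Suppose that C3 holds. For $\eta>0$ let $Z_n=\{x:e^{-\eta}\lambda_n<f_0(x)<e^{\eta}\lambda_n\}$. Then, almost surely,
\[
\int_{\X\setminus Z_n}\big|\hat g_n^{\,b}-f_0\,1\{f_0>\lambda_n\}\big|\to0
\qquad\text{and}\qquad \int \hat g_n^{\,s}\wedge f_0\to0 .
\]
\item[(b)] Suppose that C3 fails, so that $\rho_n(tn^{2/m})$ is bounded along a subsequence for some $t>0$. Then there is a constant $\epsilon>0$ such that, almost surely, $\|\hat g_n-f_0\|_1\ge\epsilon$ for all large $n$ in that subsequence.
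\item[(c)] If $\lambda_n\to\infty$, then $\|\hat g_n-f_0\|_1\to2$ almost surely, whether or not C3 holds.
\end{enumerate}
\end{theorem}

We have $\|\hat g_n-f_0\|_1=2-2\int\hat g_n\wedge f_0$ and $0\le\hat g_n\wedge f_0-\hat g_n^{\,b}\wedge f_0\le\hat g_n^{\,s}\wedge f_0$. Under C3, part (a) therefore gives, almost surely for every $\eta>0$,
\begin{equation}\label{eq:sandwich}
2P_0(f_0\le e^{-\eta}\lambda_n)-o(1)\le\|\hat g_n-f_0\|_1\le2P_0(f_0<e^{\eta}\lambda_n)+o(1).
\end{equation}
Letting $\eta\to0$, and using part (b) when C3 fails, we obtain a criterion for each individual density.

\begin{corollary}\label{cor:each}
Assume C1 and C2, and let $\bar\lambda=\limsup_n H_n/n$.
\begin{enumerate}
\item[(i)] If C3 holds and $P_0(f_0\le\bar\lambda)=0$, every PMLE converges to $f_0$ in $L^1$ almost surely.
\item[(ii)] If C3 fails or $P_0(f_0<\bar\lambda)>0$, no PMLE converges to $f_0$ in $L^1$, even in probability.
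\item[(iii)] If C3 holds and $f_0(X_1)$ has a continuous distribution, every PMLE satisfies \eqref{eq:formula}.
\end{enumerate}
\end{corollary}

Part (iii) uses the uniform continuity of the distribution function of $\log f_0(X_1)$. Every density satisfies $P_0(f_0\le0)=0$, while for any $\bar\lambda>0$ some single component $f_0$ satisfies $P_0(f_0<\bar\lambda)>0$. This gives the universal criterion.

\begin{corollary}\label{cor:univ}
Under C1 and C2 the following are equivalent.
\begin{enumerate}
\item[(i)] $H_n=o(n)$.
\item[(ii)] For every density $f_0$ and every PMLE, $\|\hat g_n-f_0\|_1\to0$ almost surely.
\item[(iii)] Whenever $f_0$ is a single component, some PMLE satisfies $\|\hat g_n-f_0\|_1\to0$ in probability.
\end{enumerate}
\end{corollary}

\subsection{Number of Components}
In this subsection $\X=\mathbb S^{d-1}$. The next inequality bounds the gain in likelihood of all mixtures at once. By Theorem \ref{thm:bounded} it is false for $a<1$.

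\begin{theorem}\label{thm:ineq}
For every $a>1$ there are $c,C>0$, depending only on $a$ and $d$, with the following property. For every density $f_0$, integer $N\ge16$ and $y>0$, with probability at least $1-e^{-y}$,
\[
l_n(g)-l_n(f_0)+c\,n\,h^2(g,f_0)\le\sum_{k=1}^p\big\{a\log M(\kappa_k)+C\log\log N\big\}+ay
\]
holds for all $n\in[N/2,N]$, all $p\ge1$ and all vMF mixtures $g$ with $p$ components.
\end{theorem}

\begin{theorem}\label{thm:order}
Let $\rho_n=a\log M+b_n$, where $a>1$, $b_n>0$, $b_n/\log\log n\to\infty$ and $b_n=o(n)$. Almost surely $pl_n$ attains its supremum. Let $\hat g_n$ be an exact maximizer.
\begin{enumerate}
\item[(i)] For every $f_0$, $\|\hat g_n-f_0\|_1\to0$ almost surely. For all $n$ beyond a threshold not depending on $f_0$,
\[
E\,h^2(\hat g_n,f_0)\le C(a,d)\inf_g\Big\{\int f_0\log\frac{f_0}{g}+\frac{\pen(g)}{n}\Big\},
\]
where the infimum is over all vMF mixtures.
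\item[(ii)] Let $f_0$ be a mixture of $p_0$ distinct vMF densities. Almost surely, $\hat g_n$ has exactly $p_0$ components for all large $n$. After relabelling, the estimate $\hat\gamma_n$ of $\gamma_0=(\pi_1,\dots,\pi_{p_0-1},\kappa_1\mu_1,\dots,\kappa_{p_0}\mu_{p_0})$ converges to $\gamma_0$ almost surely. The Fisher information $I(\gamma_0)$ is nonsingular, and $\sqrt n(\hat\gamma_n-\gamma_0)\to N(0,I(\gamma_0)^{-1})$ in distribution.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}
\paragraph{The linear penalty.} Let $\rho_n(\kappa)=\psi_n\kappa$ with $0<\psi_n=o(n)$. Then $H_n\asymp\psi_n^{-m/2}$ when $\psi_n\le1$, and $H_n=O(1)$ otherwise. Both C3 and $H_n=o(n)$ are equivalent to $n\psi_n^{m/2}\to\infty$. The PMLE is thus consistent for every density if this holds, and for no density if it fails. Table \ref{tab} gives the outcome for the choice $\psi_n=\zeta/n$ of Ng (2020). It does not contradict the theorem of that paper, in which $p$ is fixed.

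\begin{table}[h]
\centering
\caption{The PMLE over all vMF mixtures on $\mathbb S^{d-1}$ with penalty $\zeta\kappa/n$, for any $\zeta>0$.}\label{tab}
\medskip
\begin{tabular}{ccl}
\hline
$d$ & order of $H_n/n$ & $\|\hat g_n-f_0\|_1$, almost surely for every $f_0$\\ \hline
$2$ & $n^{-1/2}$ & tends to $0$\\
$3$ & $1$ & stays bounded away from $0$\\
$\ge4$ & $n^{(d-3)/2}$ & tends to $2$\\ \hline
\end{tabular}
\end{table}

\paragraph{Penalties not depending on $n$.} Any finite, nonnegative, nondecreasing penalty that does not depend on $n$ and makes the likelihood bounded is consistent for every density. An example is $\rho(\kappa)=(m/2)\log(1+\kappa)$. By comparison, the sufficient condition of Ng (2020) asks for $3(\log n)^2\log\kappa$ at very large concentrations.

\paragraph{A cap on the concentration.} Let $\rho_n(\kappa)=b_n$ for $\kappa\le\bar\kappa_n$ and $\rho_n(\kappa)=\infty$ otherwise, where $\bar\kappa_n\to\infty$ and $0\le b_n=o(n)$. Then $\lambda_n=M(\bar\kappa_n)e^{-b_n}/n$. For $b_n=0$ and normal components, this covers the convolution sieve of Geman and Hwang (1982) with bandwidth $\sigma_n=\bar\kappa_n^{-1/2}$. It is consistent for all densities if $n\sigma_n^m\to\infty$, and for none otherwise. If $b_n\to\infty$, as for BIC, then C3 holds and every level $\lambda_n$ in \eqref{eq:sandwich} can occur.

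\section{Discussion}
Under C1 and C2, the single number $H_n$ decides whether penalized likelihood is consistent for every density. Under C3 it also gives the level below which the density is lost. For an individual density, Corollary \ref{cor:each} leaves one case open. This is when C3 holds, $f_0(X)\ge\bar\lambda$ almost surely, and equality has positive probability.

The results concern global or nearly global maximizers, and do not guarantee that the EM algorithm finds one. Lemma \ref{lem:active} uses the isotropy of the components. Kent distributions and normal distributions with general covariances can collapse onto several distant observations, so they may require a different criterion.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:bounded}}
The mixture $\frac12f_*+\frac12f_{(X_1,\kappa)}$ has $pl_n\ge\log M(\kappa)-\rho_n(\kappa)-C$, with $C$ not depending on $\kappa$. Hence $H_n=\infty$ implies $S_n=\infty$.

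Conversely, let the observations be at least $2r$ apart, and put $C=\sup_\kappa M(\kappa)e^{-\kappa r^2/2}<\infty$. Given $g$, choose $k(i)$ with $g(X_i)\le f_{\theta_{k(i)}}(X_i)$. If $g(X_i)>C$, then $\|X_i-\mu_{k(i)}\|<r$. The components $k(i)$ of such observations are therefore distinct, and each satisfies $\log g(X_i)-\rho_n(\kappa_{k(i)})\le\log H_n$. Thus $pl_n(g)\le n\log(C\vee H_n)$. \qed

\subsection{Technical Lemmas}
For an unnormalized mixture define
\[
Q_n(g)=l_n(g)-n|g|+n-\pen(g).
\]
Since $\log|g|\le|g|-1$, we have $Q_n(g)\le pl_n(g/|g|)\le S_n$. Also $Q_n=pl_n$ on mixtures.

\begin{lemma}\label{lem:floor}
Every unnormalized mixture $u$ satisfies
\[
S_n\ge\sum_{i=1}^n\log\{u(X_i)\vee(\lambda_n/e)\}-n|u|+n-\pen(u).
\]
\end{lemma}
\begin{proof}
For each $i$ with $u(X_i)<\lambda_n/e$, add the component $n^{-1}f_{(X_i,\kappa)}$. Net of its mass and penalty, observation $i$ then contributes at least $\log(M(\kappa)/n)-1-\rho_n(\kappa)$ to $Q_n$. The other terms do not decrease. Take the supremum over $\kappa$.
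\end{proof}

Giving single observations their own components is reminiscent of the spurious outlier model of Gallegos and Ritter (2005). Lemma \ref{lem:floor} will be matched by an upper bound of the same form.

\begin{lemma}\label{lem:bracket}
Given $K$ and $\epsilon\in(0,1)$, there is $\delta\in(0,1)$ such that the following holds for large $n$. There is a deterministic family $\mathcal W_n$ of at most $e^{\epsilon^2n}$ bounded nonnegative functions vanishing outside $K$. For every unnormalized mixture $g$ with $|g|\le1$ and all relative heights at most $\delta$, some $w\in\mathcal W_n$ satisfies $g\le w$ on $K$ and $\int_K(w-g)\le\epsilon$.
\end{lemma}
\begin{proof}
Let $r=(\alpha n)^{-1/m}$, with $\alpha>0$ to be chosen. Partition $K$ into $N\le C_K\alpha n$ cells of positive measure and diameter at most $r$. If $\kappa r^2\le1$ and $\|x-y\|\le r$, then
\[
|f_\theta(y)-f_\theta(x)|\le C\sqrt\kappa\,r\,M(\kappa)e^{-\kappa\|x-\mu\|^2/4}.
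\]
The right side has integral at most $C\sqrt\kappa\,r$. For the components considered, $\sqrt\kappa\,r\le C(\delta/\alpha)^{1/m}$. So if $\delta/\alpha$ is small, replacing $g$ by its supremum on each cell adds at most $\epsilon/2$ to its integral over $K$.

Raise the value on each cell until its integral is a multiple of $\epsilon/(2N)$, and call the result $w$. It is determined by $N$ nonnegative integers with sum at most $4N/\epsilon$. There are at most $2^{N+4N/\epsilon}$ choices, and this is at most $e^{\epsilon^2n}$ for small $\alpha$.
\end{proof}

Let $s\in(0,1]$. Call a component \emph{pinned} if $\kappa s^2>1$ and $\|\mu-X_i\|<s$ for some $i\le n$.

\begin{lemma}\label{lem:pinned}
Write a PMLE as $\hat g_n=g'+g''$, where $g''$ consists of the pinned components, and let $r_i=g''(X_i)/\hat g_n(X_i)$. There is $C_0$, depending only on $\X$, such that
\[
g'(X_i)\le C_0s^{-m}\int_{B_s(X_i)}g'\qquad(i\le n).
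\]
Moreover, almost surely and uniformly in $s$,
\[
\frac1n\sum_ir_i\le2|g''|+o(1),\qquad |g'|\le\frac2n\sum_i(1-r_i)+o(1).
\]
\end{lemma}
\begin{proof}
Take a component that is not pinned. Suppose that $\|\mu-X_i\|\ge s$. Move a geodesic distance $s/2$ from $X_i$ towards $\mu$, and take the geodesic ball of radius $s/2$ about that point. This ball lies in $B_s(X_i)$, and $f_\theta\ge f_\theta(X_i)$ on it. If instead $\|\mu-X_i\|<s$, then $\kappa s^2\le1$, and $f_\theta\ge e^{-2}M(\kappa)$ on $B_s(X_i)$. Summing over components proves the first claim.

Doubling the weights of $g''$ changes $Q_n$ by $\sum_i\log(1+r_i)-n|g''|$. Halving the weights of $g'$ changes it by $\sum_i\log\{1-(1-r_i)/2\}+n|g'|/2$. Both changes are at most $S_n-pl_n(\hat g_n)=o(n)$. Now use $\log(1+y)\ge y/2$ and $\log(1-y/2)\ge-y$ on $[0,1]$.
\end{proof}

The last lemma is needed only for Theorem \ref{thm:ineq}. Its first part combines a theorem of Warren (1968) with the random sampling argument of Dudley (1978). Zhang and Kileel (2023) give related covering bounds, which contain a term depending on the ambient dimension. Here $A$ denotes absolute constants.

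\begin{lemma}\label{lem:poly}
Let $F$ be a polynomial map of degree at most $J\ge1$ from $\R^k$ to a finite-dimensional space, and let $\nu=k\log(2J)$.
\begin{enumerate}
\item[(i)] For any Euclidean norm and $\epsilon\in(0,1]$, an $\epsilon$-separated subset of $\{F(\zeta)/\|F(\zeta)\|:F(\zeta)\ne0\}$ has at most $(AJ/\epsilon)^{2k}$ points. The part of the image of $F$ in any ball of radius $R$ is covered by $(AJ/\epsilon)^{2k+1}$ balls of radius $\epsilon R$.
\item[(ii)] Let the values of $F$ be bounded functions on $\X$. Let $\mathcal U$ be a subset of the image on which $\|u\|_\infty\le b$ and $P_0u^2\le\sigma^2$. With probability at least $1-e^{-y}$,
\[
\max_{n\le N}\sup_{u\in\mathcal U}\Big|\sum_{i\le n}\{u(X_i)-P_0u\}\Big|\le A\big\{\sigma\sqrt{N(\nu+y)}+b(\nu+y)\big\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $T$ unit vectors of the given form that are $\epsilon$-separated. A uniformly random hyperplane through the origin separates any two of them with probability at least $\epsilon/\pi$. Hence some $r=k+\lceil2\pi\epsilon^{-1}\log T\rceil$ hyperplanes, containing none of the vectors, separate all pairs. Warren's theorem states that $r\ge k$ real polynomials of degree at most $J$ in $k$ variables take at most $(4eJr/k)^k$ sign vectors in $\{-1,1\}^r$. So $x=T^{1/k}$ satisfies
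\[
x\le4eJ(2+2\pi\epsilon^{-1}\log x)\le AJ\epsilon^{-1}\sqrt x,
\]
which proves the first claim. For the second, subtract the centre of the ball from $F$ and discretize direction and length separately.

(ii) Let $Y=E\sup_u|\sum_{i\le N}\varepsilon_iu(X_i)|$, where the $\varepsilon_i$ are independent random signs. Given the sample, apply (i) in $\R^N$ and use Dudley's entropy integral. This gives $Y^2\le A\nu\,E\sup_u\sum_iu(X_i)^2$. By symmetrization and contraction, the last expectation is at most $N\sigma^2+AbY$. Thus $Y\le A(\sigma\sqrt{N\nu}+b\nu)$.

Let $Y_n$ be the supremum in the statement for a given $n$, so that $EY_N\le2Y$. Talagrand's inequality (Bousquet, 2002) gives $Y_N\le A(EY_N+\sigma\sqrt{Ny}+by)$ with probability at least $1-e^{-y}$. Finally, $P(\max_{n\le N}Y_n>t)\le9P(Y_N>t/30)$ for norms of sums of independent, identically distributed vectors (Montgomery-Smith, 1993).
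\end{proof}

\subsection{Proofs of Lemmas \ref{lem:sparse} and \ref{lem:active}}
\begin{proof}[Proof of Lemma \ref{lem:sparse}]
For a set $S$ of at most $n$ points, let $E(S)$ be the set of $x$ such that $B_r(x)$ contains more than $Dnr^m/2$ points of $S$ for some $r>0$. Vitali's covering lemma gives $\omega(E(S))\le C/D$, uniformly in $S$ and $n$. By absolute continuity we can choose $D$ so that $P_0(E(S))\le\epsilon/4$ for all such $S$.

Each event $X_i\in E(\{X_j:j<i\})$ then has conditional probability at most $\epsilon/4$ given the past. By the Azuma--Hoeffding inequality, more than $\epsilon n/2$ of them occur with probability at most $e^{-\epsilon^2n/8}$. The same holds for the events $X_i\in E(\{X_j:i<j\le n\})$, by reversing the order. An index for which neither event occurs is $D$-sparse. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:active}]
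For large $n$ we have $\kappa\ge c(nv)^{2/m}\ge8$. Put $d_j=\|X_j-X_i\|$ and $s=\kappa\|X_i-\mu\|^2$. Since $i$ is $D$-sparse, the $l$th nearest neighbour of $X_i$ is at distance at least $(l/(Dn))^{1/m}$. As $v>\delta$,
\[
\Sigma:=\sum_{j\ne i}e^{-\kappa d_j^2/16}\le\sum_{l\ge1}e^{-c(lv)^{2/m}}\le Ce^{-cv^{2/m}}.
\]
For $j\in G$, the choice of the anchor gives $\|X_j-\mu\|\ge\|X_i-\mu\|\vee(d_j/2)$. Hence $\kappa\|X_j-\mu\|^2/2\ge s/4+\kappa d_j^2/16$. Since $f_*$ is bounded below on $K$, activity gives $\epsilon^2n\le Cnv\,e^{-s/4}(1+\Sigma)$. Thus $e^{s/4}\le Cv$, which is the first claim.

For every $j\le n$ we have $\kappa\|X_j-\mu\|^2\ge\kappa d_j^2/2-s$. Since $X_i\in K$, we also have $f_*(X_j)^{-1/2}\le Ce^{d_j^2/2}\le Ce^{\kappa d_j^2/16}$. The sum in the second claim is therefore at most $C\sqrt v\,e^{s/4}\Sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Statements about the sample are understood to hold almost surely for all large $n$.

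\begin{proof}[Proof of part (a)]
Fix $\epsilon\in(0,1/4)$. Put $L=\log(1/\epsilon)$, $\lambda=\lambda_n$, $\tau=\lambda/e$ and $f^\lambda=f_01\{f_0>\lambda\}$. By Lemma \ref{lem:sparse} and the law of large numbers, choose $K$ and $D$ so that $G$ has at least $(1-\epsilon)n$ elements. Take $\delta$ from Lemma \ref{lem:bracket}.

The functions $f^\lambda$, $\lambda>0$, are ordered and have integrals in $[0,1]$, so they form a totally bounded set in $L^1$. We can therefore choose $q=q_n$ from a fixed finite list of unnormalized mixtures so that $\|q-f^\lambda\|_1\le\epsilon^2/2$. By C2, $\pen(q)=o(n)$. Also $P_0\{q<(1-\epsilon)f^\lambda\}\le\epsilon/2$. By Hoeffding's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{eq:q}
q(X_j)\ge(1-\epsilon)f^\lambda(X_j)\quad\text{for all but $\epsilon n$ indices }j.
\end{equation}

Let $V\ge1$ be a large constant. Write $\hat g_n=g_1+g_2+g_3+g_4$, where
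\begin{itemize}
\item $g_1$ consists of the components with $v\le\delta$,
\item $g_2$ consists of the components with $v>\delta$ that are not active,
\item $g_3$ consists of the active components with $v\le V$,
\item $g_4$ consists of the active components with $v>V$.
\end{itemize}
Put $u=g_1+g_2+\epsilon f_*$. By C1 and C3,
\begin{equation}\label{eq:diverge}
\inf\{\rho_n(\kappa):M(\kappa)>\delta n\}\to\infty .
\end{equation}

\emph{Step 1: removing the active components.} Let $z_k=n\pi_k$, and let $\mathcal A_j$ be the set of components of $g_4$ anchored at $j$. Since $u\ge\epsilon f_*$,
\[
\hat g_n(X_j)\le\Big(u(X_j)+\sum_{k\in\mathcal A_j}z_kv_k\Big)\prod_{k\text{ active},\ k\notin\mathcal A_j}\Big(1+\frac{\pi_kf_{\theta_k}(X_j)}{\epsilon f_*(X_j)}\Big).
\]
Take logarithms, sum over $j$, and use $\log(1+y)\le\sqrt y$. The factors belonging to component $k$ contribute at most
\[
\sigma_k\sqrt{z_k/\epsilon}\le\epsilon z_k+\frac{\sigma_k^2}{4\epsilon^2},\qquad\text{where }\ \sigma_k=\sum_{j:\,k\notin\mathcal A_j}\Big(\frac{f_{\theta_k}(X_j)}{nf_*(X_j)}\Big)^{1/2}.
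\]
For components of $g_4$, Lemma \ref{lem:active} bounds this by $\epsilon z_k+\epsilon$ if $V$ is large. For components of $g_3$, the anchor adds at most $C\sqrt V$ to $\sigma_k$, so $\sigma_k$ is bounded. By \eqref{eq:diverge}, their contribution is at most $\epsilon z_k+\rho_n(\kappa_k)$. Hence
\[
Q_n(\hat g_n)\le\sum_jT_j-n|g_1|-n|g_2|-(1-\epsilon)n|g_3|+n-\pen(g_1+g_2),
\]
where
\[
T_j=\log\Big(u(X_j)+\sum_{k\in\mathcal A_j}z_kv_k\Big)-\sum_{k\in\mathcal A_j}\{(1-\epsilon)z_k+\rho_n(\kappa_k)-\epsilon\}.
\]

We claim that $T_j\le\log(u(X_j)\vee\tau)+4\epsilon$. This is clear if $\mathcal A_j$ is empty. Otherwise let $v$ be the largest relative height in $\mathcal A_j$, and let $\rho$ be the penalty of that component. Put $v'=v/(1-\epsilon)$ and $y=(1-\epsilon)\sum_{k\in\mathcal A_j}z_k$. All penalties in $\mathcal A_j$ exceed $L+\epsilon$ by \eqref{eq:diverge}, so
\[
T_j\le\log(u(X_j)+yv')-y-\rho+\epsilon .
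\]
If $v'\le u(X_j)/\epsilon$, this is at most $\log u(X_j)+L-\rho+\epsilon\le\log u(X_j)$. If $v'>u(X_j)/\epsilon$, we use $\log(\epsilon+y)-y\le\epsilon-1$ and $\rho\ge\log(v/\lambda)$ to get
\[
T_j\le\log v'-1+2\epsilon-\log(v/\lambda)\le\log\tau+4\epsilon .
\]
The claim follows, and with it
\begin{equation}\label{eq:prune}
Q_n(\hat g_n)\le\sum_j\log(u(X_j)\vee\tau)-n(|g_1|+|g_2|+|g_3|)+n-\pen(g_1+g_2)+5\epsilon n .
\end{equation}

\emph{Step 2: a competitor.} Apply Lemma \ref{lem:floor} to $u'=\epsilon u+q$. Retaining a fraction of the estimator keeps the likelihood ratios bounded, an idea that goes back to Pfanzagl (1988). We have $|u'|\le|f^\lambda|+2\epsilon$ and $\pen(u')=\pen(g_1+g_2)+o(n)$. Since $Q_n(\hat g_n)\ge S_n-o(n)$, comparison with \eqref{eq:prune} gives
\begin{equation}\label{eq:compare}
|g_1|+|g_2|+|g_3|-|f^\lambda|-8\epsilon\le\frac1n\sum_j\log\frac{u(X_j)\vee\tau}{u'(X_j)\vee\tau}.
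\end{equation}
Every logarithm on the right is at most $L$.

\emph{Step 3: passing to the population.} Choose $w\in\mathcal W_n$ for $g_1$, and put
\[
U=w+2\epsilon f_*+\epsilon f_0,\qquad \phi=\log\frac{U\vee\tau}{f^\lambda\vee\tau}\ge-L .
\]
By the definition of activity, $\sum_{j\in G}g_2(X_j)/f_*(X_j)\le\epsilon^2n$. So $g_2(X_j)\le\epsilon f_*(X_j)$ for all but $\epsilon n$ indices in $G$. Together with \eqref{eq:q}, this shows that $u\le U$ and $u'\ge(1-\epsilon)f^\lambda$ at all but $3\epsilon n$ observations. At these observations the logarithm in \eqref{eq:compare} is at most $\phi\wedge L+2\epsilon$. At the remaining ones it is at most $\phi\wedge L+2L$.

For fixed $w$, Hoeffding's inequality shows that the sample mean of $\phi\wedge L$ exceeds its expectation by more than $2\epsilon L$ with probability at most $e^{-2\epsilon^2n}$. There are at most $e^{\epsilon^2n}$ choices of $w$. By the Borel--Cantelli lemma, the right side of \eqref{eq:compare} is at most $\int f_0\phi+2\epsilon+8\epsilon L$. Put $\Delta=U-f^\lambda-f_0\phi$. Since $|U|\le\int_Kg_1+4\epsilon$, we obtain
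\begin{equation}\label{eq:deficit}
\int\Delta+\int_{\X\setminus K}g_1+|g_2|+|g_3|\le22\,\epsilon L .
\end{equation}

\emph{Step 4: the broad part.} Where $f_0=0$ we have $\Delta=U$. Elsewhere put $t=U/f_0$, $\ell=\log(f_0/\lambda)$ and $\chi(t)=t-1-\log t$. Substituting $\tau=\lambda/e$ gives
\[
\frac{\Delta}{f_0}=\begin{cases}\chi(t)\wedge(t+\ell),&\ell>0,\\ t\wedge(\chi(t)-\ell),&\ell\le0.\end{cases}
\]
Thus $\Delta\ge0$ everywhere. The function $\chi(t)\wedge(t+\eta)$ is bounded away from zero outside any neighbourhood of $t=1$, and grows linearly. The function $t\wedge(\chi(t)+\eta)$ is at least a positive multiple of $t$. So for every $\alpha>0$ there is $C(\eta,\alpha)$ such that, pointwise,
\[
|U-f^\lambda|\le\alpha f_0+C(\eta,\alpha)\Delta\qquad\text{on }\X\setminus Z_n .
\]
Since $g_1\le\hat g_n^{\,b}\le g_1+g_2+g_3$, inequality \eqref{eq:deficit} gives $\|\hat g_n^{\,b}-U\|_1\le26\epsilon L$. Therefore
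\[
\int_{\X\setminus Z_n}|\hat g_n^{\,b}-f^\lambda|\le\alpha+\{22C(\eta,\alpha)+26\}\epsilon L .
\]
Letting $\epsilon\to0$ and then $\alpha\to0$ proves the first assertion.

\emph{Step 5: the spike part.} By absolute continuity, choose $r>0$ so that every union of $n$ balls of radius $rn^{-1/m}$ has $P_0$-measure at most $\epsilon$. By Lemma \ref{lem:active}, a component of $g_4$ with anchor $i$ satisfies
\[
n^{1/m}\kappa^{-1/2}\le Cv^{-1/m},\qquad n^{1/m}\|X_i-\mu\|\le Cv^{-1/m}\sqrt{\log(Cv)} .
\]
If $V$ was chosen large enough, \eqref{eq:tail} shows that all but $\epsilon$ of its mass lies within $rn^{-1/m}$ of $X_i$. Hence $\int g_4\wedge f_0\le2\epsilon$. Since $\hat g_n^{\,s}\le g_2+g_3+g_4$, the second assertion follows from \eqref{eq:deficit}.
\end{proof}

\begin{proof}[Proof of part (b)]
We work along a subsequence on which $\rho_n(tn^{2/m})\le R$. By Lebesgue's differentiation theorem, there are $T_0<\infty$ and a bounded set $F$ with $P_0(F)>0$ such that $P_0(B_s(x))\le T_0s^m$ for all $x\in F$ and $s\le1$. Put $T=2C_0(T_0+1)$. A component of concentration $tn^{2/m}$ is at least $c_tn$ within distance $n^{-1/m}$ of its mean, for some $c_t>0$. Fix an integer $j$ with
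\[
j\log(c_tj/T)-j-R\ge1 .
\]

Partition $F$ into at most $Cn$ cells of diameter at most $n^{-1/m}$. Each has probability at most $T_0/n$. So at least $cn$ cells have probability at least $c/n$, for some $c>0$. Each of these contains $j$ or more observations with probability bounded away from zero. By the bounded differences inequality, there is $\beta>0$ such that at least $4\beta n$ cells contain $j$ or more observations.

Choose $D$ so that at most $\beta n$ indices are not $D$-sparse. Let $s=rn^{-1/m}$ with $(2r)^mD<1$, so that the balls $B_s(X_i)$ of sparse indices are disjoint. A pinned component puts mass at least $c_1=c_1(\X)>0$ on $B_s(\mu)$, which lies in some $B_{2s}(X_i)$. Put $\alpha=c_1\beta/9$. Take $r$ so small that every union of $n$ balls of radius $2s$ has $P_0$-measure at most $\alpha$.

Suppose that $\|\hat g_n-f_0\|_1\le\alpha\wedge(\beta r^m)$. Then $|g''|\le2\alpha/c_1$, so by Lemma \ref{lem:pinned} at most $\beta n$ indices have $r_i>1/2$. By disjointness, at most $\beta n$ sparse indices have $\int_{B_s(X_i)}|\hat g_n-f_0|>s^m$. Apart from $3\beta n$ indices, every observation in $F$ therefore satisfies
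\[
\hat g_n(X_i)\le2g'(X_i)\le2C_0(T_0+1)=T .
\]
So at least $\beta n$ cells contain $j$ observations at which $\hat g_n\le T$. For each such cell add a component of weight $j/n$ and concentration $tn^{2/m}$, centred in the cell. By the choice of $j$, this raises $Q_n$ by at least $\beta n$. For large $n$ that contradicts $Q_n(\hat g_n)\ge S_n-o(n)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Lemma \ref{lem:floor} with $u=\hat g_n$ shows that $\hat g_n(X_i)\ge\lambda_n/e^2$ for all but $o(n)$ indices. Fix $\epsilon>0$ and take $D$ from Lemma \ref{lem:sparse}. By \eqref{eq:tail}, choose $R$ so that every component has mass at most $\epsilon$ outside $B_{R/\sqrt\kappa}(\mu)$. Let $s=rn^{-1/m}$. Take $r$ so small that $(2r)^mD<1$ and every union of $n$ balls of radius $(R+1)s$ has $P_0$-measure at most $\epsilon$. Then $\int g''\wedge f_0\le2\epsilon$.

By Lemma \ref{lem:pinned} and disjointness, the sum of $g'(X_i)$ over sparse indices is at most $C_0n/r^m$. Hence
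\[
\frac1n\sum_i(1-r_i)\le\epsilon+o(1)+\frac{C_0e^2}{r^m\lambda_n},
\]
and $|g'|\le2\epsilon+o(1)$ by the same lemma. Thus $\limsup_n\int\hat g_n\wedge f_0\le4\epsilon$ for every $\epsilon>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq}}
We combine a weighted union bound, in the manner of Barron and Cover (1991), with Lemma \ref{lem:poly}. Fix $a'>1$ and $\beta\in(1/2,1)$ with $a'/\beta<a$. Let $b\in(0,1/100)$ be a small constant, chosen at the end. Constants $A$ are absolute, constants $C_d$, $C_1$, $C_2$ depend only on $d$, and constants $C$ may depend on $a$, $d$ and $b$. Put $\tau=b/N$, $\Lambda=\log(1/\tau)$ and $t=b/(C_1\Lambda)$.

\emph{Step 1: cells.} For each $j\ge0$, partition $\{(\mu,\kappa):2^j\le1+\kappa<2^{j+1}\}$ into at most $C_dt^{-d}2^{jm/2}$ cells $E$. Each cell has a reference point $(\mu_E,\kappa_E)\in E$, with density $f_E$, such that $|\kappa-\kappa_E|\le t2^j$ and $\|\mu-\mu_E\|\le t2^{-j/2}$ on $E$. For $\theta\in E$ put
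\[
z(x)=1+2^j\|x-\mu_E\|^2,\qquad \xi(x)=(\kappa\mu-\kappa_E\mu_E)^T(x-\mu_E).
\]
Since $\mu_E^T(x-\mu_E)=-\|x-\mu_E\|^2/2$, we have $|\xi|\le2tz$. Also $f_\theta=wf_Ee^{\xi}$ for a normalizing constant $w$.

Let $k_E$ be the density proportional to $e^{-z/4}$. Then $f_E\le C_dk_Ee^{-z/4}$, and so $|\log w|\le C_dt$. Choose $C_2$ and then $C_1$ large. We obtain
\[
|\xi|+|\log w|\le b\ \text{ on }\{z\le C_2\Lambda\},\qquad f_\theta\le\tau^2k_E\ \text{ on }\{z>C_2\Lambda\}.
\]
Hence $\bar f_\theta=f_\theta+\tau k_E$ is everywhere within a factor $e^{\pm b}$ of $f_E+\tau k_E$. With $J=\lceil\Lambda\rceil$, it also differs by at most $\tau\bar f_\theta$ from
\[
\tau k_E+wf_E\,1\{z\le C_2\Lambda\}\sum_{l=0}^J\xi^l/l!,
\]
which is a polynomial in $(w,\kappa\mu)$.

\emph{Step 2: types.} To a mixture $g$ associate the density
\[
\bar g=(1+\tau)^{-2}\sum_{k=1}^p(\pi_k+\tau/p)\bar f_{\theta_k}.
\]
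Since $g\le(1+\tau)^2\bar g$, we have $l_n(g)\le l_n(\bar g)+1$ and $h^2(g,\bar g)\le1/N$. The \emph{type} of $g$ consists of $p$, the cells of $\theta_1,\dots,\theta_p$, and the integers $s_k=\lfloor b^{-1}\log(1+p\pi_k/\tau)\rfloor$.

By concavity, $\sum_ks_k\le pb^{-1}\log(1+1/\tau)$. So there are at most $(C\log N)^p$ vectors $(s_k)$. If the cells have levels $j_k$, give the type the weight
\[
W=\sum_{k=1}^p\{a'\log2^{j_km/2}+C\log\log N\}.
\]
Since $a'>1$, we have $\sum e^{-W}\le1$ over all types when $C$ is large.

Within one type, the ratio of any two densities $\bar g$ lies in $[e^{-3b},e^{3b}]$. Each $\bar g$ differs by at most $\tau\bar g$ from a value $F(\zeta)$ of one polynomial map $F$. This map has degree at most $J+2$ in the $(d+2)p$ variables $\zeta=(\pi_k,w_k,\kappa_k\mu_k)_{k\le p}$. The number $\nu$ of Lemma \ref{lem:poly} is thus at most $Cp\log\log N$.

\emph{Step 3: shells.} Fix a type and an integer $l\ge0$, and let $r^2=2^l/N$. Consider the densities $\bar g$ of this type with $r^2/2<h^2(\bar g,f_0)\le r^2$, omitting the lower bound when $l=0$. Pick one of them, $\bar g_0$, and use the norm of $L^2(\omega/\bar g_0)$. In this norm the shell has diameter at most $Ar$, and each $\bar g$ is within $2\tau\le2br$ of its approximant $F(\zeta)$. By Lemma \ref{lem:poly}(i), the shell splits into at most $e^{C\nu}$ classes of diameter at most $Abr$.

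Fix a member $g^*$ of a class. For $\bar g$ in that class let $u=\bar g/g^*-1$. Then $\|u\|_\infty\le Ab$, $\int ug^*=0$ and $\int u^2g^*\le Ab^2r^2$. Since $h(g^*,f_0)\le r$,
\[
P_0u^2\le2\int u^2g^*+2\|u\|_\infty^2r^2\le Ab^2r^2,\qquad
|P_0u|\le r\,\big\|u(\sqrt{f_0}+\sqrt{g^*})\big\|_2\le Abr^2 .
\]
Also $u$ is uniformly within $A\tau$ of $F(\zeta)/g^*-1$. By Lemma \ref{lem:poly}(ii), with probability at least $1-e^{-y'}$,
\begin{equation}\label{eq:osc}
l_n(\bar g)-l_n(g^*)\le\sum_{i\le n}u(X_i)\le Ab(2^l+\nu+y')
\end{equation}
for all $n\le N$ and all $\bar g$ in the class.

By the weighted arithmetic-geometric mean inequality, $(g^*)^\beta f_0^{1-\beta}\le2(1-\beta)\sqrt{g^*f_0}+(2\beta-1)g^*$. Its integral is therefore at most $1-(1-\beta)h^2(g^*,f_0)$. It follows that
\[
\exp\big[\beta\{l_n(g^*)-l_n(f_0)\}+(1-\beta)nh^2(g^*,f_0)\big]
\]
is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-y'}$,
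\begin{equation}\label{eq:ville}
l_n(g^*)-l_n(f_0)\le y'/\beta-(1-\beta)(2^l-1)/4\qquad\text{for all }n\ge N/2 .
\end{equation}

\emph{Step 4: the union bound.} Take $y'=y+W+C\nu+b2^l$ with $C$ large. The failure probabilities in \eqref{eq:osc} and \eqref{eq:ville}, summed over all types, shells and classes, are at most $e^{-y}$. Outside this event,
\[
l_n(g)-l_n(f_0)\le(1/\beta+Ab)(y+W)+C\nu-\{(1-\beta)/4-Ab\}2^l .
\]
Choose $b$ so that $(1/\beta+Ab)a'\le a$ and $Ab\le(1-\beta)/8$. Since $nh^2(g,f_0)\le4\cdot2^l$ and $2^{j_km/2}\le C_dM(\kappa_k)$, the theorem follows with $c=(1-\beta)/32$. \qed

\subsection{Proof of Theorem \ref{thm:order}}
Apply Theorem \ref{thm:bounded} with the penalty $\log M$. It shows that $pl_n(g)+\sum_k\{(a-1)\log M(\kappa_k)+b_n\}$ is bounded above. So $p$ and the concentrations are bounded along a maximizing sequence, and the supremum is attained. Since $H_n\le1$, Corollary \ref{cor:univ} gives consistency for every $f_0$.

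Let $Y=\sup_g\{pl_n(g)-l_n(f_0)+cnh^2(g,f_0)\}$. Once $n\ge16$ and $b_n\ge C\log\log n$, Theorem \ref{thm:ineq} with $N=n$ gives $E(Y\vee0)\le a$. For every mixture $g$,
\[
cnh^2(\hat g_n,f_0)\le Y+l_n(f_0)-l_n(g)+\pen(g).
\]
Taking expectations and using $\pen(g)\ge b_n$ proves (i).

For (ii), apply Theorem \ref{thm:ineq} with $N=2^j$ and $y=2\log\log N$. Let $\hat p$ be the number of fitted components. The Borel--Cantelli lemma and $pl_n(\hat g_n)\ge pl_n(f_0)$ give, almost surely for large $n$,
\[
\hat p\,(b_n-C\log\log n)\le p_0b_n+O(1).
\]
Hence $\hat p\le p_0$ eventually.

We next need a linear independence property, which strengthens the identifiability proved by Kent (1983). Suppose that $\sum_k(\alpha_k+\beta_k^Tx)e^{\vartheta_k^Tx}=0$ on the sphere, with distinct $\vartheta_k\in\R^d$ and every $(\alpha_k,\beta_k)\ne0$. Choose orthonormal $e_1,e_2$ so that the numbers $\vartheta_k^Te_1$ are distinct, and $\beta_k^Te_1\ne0$ whenever $\beta_k\ne0$. By analytic continuation along the great circle, the identity holds at $x=e_1\cosh s+\mathrm i\,e_2\sinh s$. As $s\to\infty$, the coefficients have modulus between a positive constant and $Ce^s$. The exponentials have modulus $\exp(\vartheta_k^Te_1\cosh s)$. The term with the largest $\vartheta_k^Te_1$ then dominates, a contradiction. Thus finite mixtures are identifiable and $I(\gamma_0)$ is nonsingular.

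From any subsequence, extract a further one along which $\hat p$ is constant and the weights, means and concentrations converge, the last in $[0,\infty]$. The weak limit of $\hat g_n$ is $P_0$, which has no atoms. So components with diverging concentration have vanishing weight. By identifiability, the remaining limits include all $p_0$ true components. As $\hat p\le p_0$, this forces $\hat p=p_0$ and $\hat\gamma_n\to\gamma_0$ after relabelling.

Near $\gamma_0$, the log-density has bounded derivatives of all orders in $\gamma$, and the penalty is Lipschitz with a constant not depending on $n$. At the maximizer, the gradient of $l_n$ is therefore $O(1)$. A Taylor expansion of this gradient about $\gamma_0$, the uniform law of large numbers and the central limit theorem give the stated normal limit. \qed

\begin{thebibliography}{99}\small
\bibitem{a1} Banerjee, A., Dhillon, I. S., Ghosh, J. and Sra, S. (2005). Clustering on the unit hypersphere using von Mises-Fisher distributions. \emph{J. Mach. Learn. Res.} 6, 1345--1382.
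\bibitem{a2} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\bibitem{a3} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\bibitem{a4} Chen, J. (2017). Consistency of the MLE under mixture models. \emph{Statist. Sci.} 32, 47--63.
\bibitem{a5} Chen, J., Li, P. and Tan, X. (2007). Inference for von Mises mixtures in mean direction and concentration parameters. \emph{J. Systems Sci. Math. Sci.} 27, 59--67.
\bibitem{a6} Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. \emph{Statist. Sinica} 18, 443--465.
\bibitem{a7} Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. \emph{Scand. J. Statist.} 30, 45--59.
\bibitem{a8} Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} 11, 896--904.
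\bibitem{a9} Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 899--929.
\bibitem{a10} Gallegos, M. T. and Ritter, G. (2005). A robust method for cluster analysis. \emph{Ann. Statist.} 33, 347--380.
\bibitem{a11} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 1115--1128.
\bibitem{a12} Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. \emph{Ann. Statist.} 10, 401--414.
\bibitem{a13} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.
\bibitem{a14} Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
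\bibitem{a15} Kent, J. T. (1983). Identifiability of finite mixtures for directional data. \emph{Ann. Statist.} 11, 984--988.
\bibitem{a16} Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\bibitem{a17} Maugis-Rabusseau, C. and Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. \emph{ESAIM Probab. Stat.} 17, 698--724.
\bibitem{a18} Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} 14, 281--285.
\bibitem{a19} Ng, T. L. J. (2020). Penalized maximum likelihood estimator for mixture of von Mises-Fisher distributions. arXiv:2009.02921.
\bibitem{a20} Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference} 19, 137--158.
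\bibitem{a21} Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. \emph{Scand. J. Statist.} 36, 171--184.
\bibitem{a22} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\bibitem{a23} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\bibitem{a24} Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{thebibliography}

\end{document}
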